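\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\ep}{\varepsilon}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ab}[1]{\langle #1\rangle}
\allowdisplaybreaks[4]

\begin{document}

\title{Moments of arbitrary order of powered normal extremes:\\
uniform expansions and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~For the maximum $M_n$ of $n$ independent standard normal
variables, the $r$-th moment of $(|M_n|^t-d)/c$ is expanded to any number of
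terms, with a relative error that is uniform over all integers $r\ge1$. The
power index $t$ ranges over a compact subset of $(0,\infty)$, and all
normalizing constants that lead to the Gumbel limit are allowed. With Hall's
constants and fixed $t$, the $r$-th moment is asymptotic to the Gumbel moment
exactly when $r=o(\sqrt{\log n})$ if $t\ne2$, and exactly when $r=o(\log n)$ if
$t=2$. For large $n$, every $t>0$ and every $R\ge4$, the least relative error in
the first $R$ moments over all normalizing constants is determined up to
absolute factors. In particular, no choice of power index and constants makes
this error tend to zero unless $R=o(\log n)$.
\end{quote}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent standard normal random variables, and write
$M_n$ for the largest of the first $n$ of them. Define $b_n>0$ by
$2\pi b_n^2\exp(b_n^2)=n^2$, so that $b_n^2\sim2\log n$. Hall (1980) proved
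that, for each power index $t>0$,
\begin{equation}\label{eq1.1}
\mathbb{P}(|M_n|^t\le c_nx+d_n)\to\Lambda(x)=\exp(-e^{-x}),\qquad x\in\mathbb{R},
\end{equation}
where
\begin{equation}\label{eq1.2}
c_n=tb_n^{t-2}-2b_n^{-2}\mathbb{I}\{t=2\},\qquad
d_n=b_n^t-2b_n^{-2}\mathbb{I}\{t=2\}.
\end{equation}
The error in \eqref{eq1.1} has order $1/\log^2n$ for the square and $1/\log n$
for any other fixed power.

Further terms for the distribution and the density were found by Zhou and Ling
(2016). Lu and Peng (2019) and Huang et al.\ (2020) gave distributional
expansions for general error and Maxwell samples, and Lei et al.\ (2025)
obtained exact rates for $M_n$ in several distances. The approximation of the
distribution can be improved by a shape parameter that depends on $n$ (Cohen,
1982), or by a monotone transformation, with which Zhu and Xiao reach the rate
$1/\log^3n$.

The study of moments goes back to the convergence theorem of Pickands (1968) and
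to the expansions of Nair (1981) for normal maxima. Liao et al.\ (2013) and Jia
et al.\ (2015) treated skew-normal and general error samples. Series for a given
moment under tails of exponential power type appear in Withers and Nadarajah
(2011) and Zarfaty et al.\ (2021); the latter paper also uses a power
transformation and describes the far tails. The work closest to ours is Li and
Peng (2018). For fixed $r$ and $t$, they studied the first two correction terms
of the $r$-th moment of $(|M_n|^t-d_n)/c_n$, and found the same two rates as in
\eqref{eq1.1}.

In these results the order $r$ is fixed, and the coefficients grow quickly with
it. Hence they do not say how many moments of the powered extreme are close to
those of $\Lambda$, what the remaining moments look like, or whether other
constants would do better. The present paper answers these three questions. We
give an expansion to any number of terms which holds for all $r\ge1$ at once,
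for $t$ in a compact set. We then find, for all $t>0$ and $R\ge4$, the order of
the best accuracy that a linear normalization can achieve in the first $R$
moments.

Two classical ideas are used. One is the quantile transformation of the maximum.
The other is the expansion of a gamma-type Laplace integral uniformly in the
ratio of its two parameters, as in Temme (1985); we prove directly the version
that we need.

The results are stated in Section \ref{sec2}. Section \ref{sec3} contains the
auxiliary lemmas, followed by the proofs.

\section{Main results}\label{sec2}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function,
and put $\Psi=1-\Phi$. Let $\xi$ have distribution function $\Lambda$, so that
$\E\xi=\gamma$ is Euler's constant. For integers $r\ge0$ write
\[
m_r=\E\xi^r,\qquad m_r(\delta)=\E(\xi+\delta)^r,\qquad
m_{r,t}(n;c,d)=\E\left(\frac{|M_n|^t-d}{c}\right)^r,
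\]
and let $m_{r,t}(n)=m_{r,t}(n;c_n,d_n)$ with the constants \eqref{eq1.2}. To
general constants $c,d>0$ we attach
\begin{equation}\label{eq2.1}
\beta=d^{1/t},\qquad \ep=\beta^{-2},\qquad \sigma=t\beta^{t-2}/c,\qquad
\delta=\log\bigl(n\Psi(\beta)\bigr).
\end{equation}
We shall assume $|\delta|\le1/2$, which implies $\ep\sim1/(2\log n)$. Taking
$x=0$ in \eqref{eq1.1} shows that $\delta\to0$ for all constants that give the
Gumbel limit.

For $\rho\ge0$ let $\eta=\eta(\rho)\ge0$ be the solution of
$\eta(1+t\eta)^{2/t-1}=\rho$. The left side increases from $0$ to $\infty$ with
positive derivative, so $\eta$ is unique and smooth. Put
\begin{align*}
J(\rho)&=\Bigl(1-\frac2t\Bigr)\rho\log(1+t\eta)+\rho
        -\frac{(1+t\eta)^{2/t}-1}{2},\\
F_0(\rho)&=\Bigl(\frac12-\frac1t\Bigr)\log(1+t\eta)-\frac12\log(1+2\eta).
\end{align*}
The dependence of these and the following coefficients on $t$ is suppressed.

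\begin{theorem}\label{thm2.1}
Let $T\subset(0,\infty)$ be a compact interval. There are functions $F_k(\rho)$
and $g_k(r,\delta)$, $k\ge1$, independent of $n$, such that for every fixed
$K\ge1$, as $n\to\infty$,
\begin{equation}\label{eq2.2}
m_{r,t}(n;c,d)=\sigma^rm_r(\delta)\exp\biggl\{\frac{J(r\ep)}{\ep}+F_0(r\ep)
+\sum_{k=1}^{K-1}\ep^k\bigl(F_k(r\ep)+g_k(r,\delta)\bigr)+O(\ep^K)\biggr\}
\end{equation}
uniformly over all integers $r\ge1$, all $t\in T$, and all $c,d>0$ with
$|\delta|\le1/2$. For each $k\ge1$, the function $F_k$ is smooth and bounded on
$[0,\infty)$, and $g_k(r,\delta)=O((3/4)^r)$, both uniformly in these $t$ and
$\delta$.
\end{theorem}

The coefficients are defined in \eqref{Fk} and \eqref{gk} below. The case $K=1$
already shows where the Gumbel approximation breaks down.

\begin{corollary}\label{cor2.1}
Fix $t>0$. The $O$-terms below are uniform in $r\ge1$, and the limits refer to a
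sequence $r=r_n\ge1$.
\begin{itemize}
\item[(1).] For $t\ne2$,
\[
\frac{m_{r,t}(n)}{m_r}
=\exp\bigl\{b_n^2J(r/b_n^2)+F_0(r/b_n^2)\bigr\}\bigl(1+O(b_n^{-2})\bigr).
\]
If $r/\sqrt{\log n}\to\lambda\in[0,\infty]$, this ratio tends to
$\exp\{(t-2)\lambda^2/4\}$. It tends to $1$ if and only if $r=o(\sqrt{\log n})$.
\item[(2).] For $t=2$,
\[
\frac{m_{r,2}(n)}{m_r}
=\frac{(1-b_n^{-2})^{-r}}{\sqrt{1+2r/b_n^2}}\bigl(1+O(b_n^{-2})\bigr).
\]
If $r/\log n\to\lambda\in[0,\infty]$, this ratio tends to
$e^{\lambda/2}/\sqrt{1+\lambda}$, read as $\infty$ for $\lambda=\infty$. It
tends to $1$ if and only if $r=o(\log n)$.
\end{itemize}
\end{corollary}

For fixed $r$ we return to the setting of Li and Peng (2018).

\begin{corollary}\label{cor2.2}
For fixed $r\ge1$ and $t>0$, the moment $m_{r,t}(n)$ has a complete asymptotic
expansion in powers of $b_n^{-2}$, which begins as follows.
\begin{itemize}
\item[(1).] For $t\ne2$,
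\[
m_{r,t}(n)=m_r+\frac{r\E[\xi^{r-1}q_1(\xi)]}{b_n^2}
+\frac{r\E[\xi^{r-1}q_2(\xi)]+\binom r2\E[\xi^{r-2}q_1(\xi)^2]}{b_n^4}+O(b_n^{-6}),
\]
where the binomial term is absent for $r=1$, and
\[
q_1(x)=\tfrac{t-2}{2}x^2-x-1,\qquad
q_2(x)=\tfrac72+(5-t)x+(3-t)x^2+\tfrac{(t-2)(t-4)}{6}x^3.
\]
\item[(2).] For $t=2$,
\begin{align*}
m_{r,2}(n)=m_r&+rb_n^{-4}\bigl(\tfrac72m_{r-1}+3m_r+m_{r+1}\bigr)\\
&-rb_n^{-6}\bigl(\tfrac{43}{3}m_{r-1}+14m_r+6m_{r+1}+\tfrac43m_{r+2}\bigr)
+O(b_n^{-8}).
\end{align*}
\end{itemize}
\end{corollary}

\begin{remark}
Corollary \ref{cor2.2} corrects Theorem 2.1 in the July 2016 arXiv version of Li
and Peng (2018). There the first correction for $t=2$ has the opposite sign, and
the second correction differs from ours in both cases. For $r=t=1$, for example,
the coefficient of $b_n^{-4}$ is about $12.49$, whereas that version gives about
$14.62$. Our coefficients agree with the expansion of the distribution function
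in Zhou and Ling (2016).
\end{remark}

We now optimize over the normalization. For an integer $R$ and any $t>0$, let
\[
\Delta_n(R,t)=\inf_{c>0,\ d\in\mathbb{R}}\ \max_{1\le r\le R}
\left|\frac{m_{r,t}(n;c,d)}{m_r}-1\right|.
\]
In the next theorem $t$ need not stay in a compact set.

\begin{theorem}\label{thm2.2}
Put $t_n^*=2-2b_n^{-2}$. There are absolute constants $C$ and $n_0$ such that,
for all $n\ge n_0$, $R\ge4$ and $t>0$,
\[
C^{-1}\Delta_n(R,t)\le
\min\left\{1,\ \frac{R^2|t-t_n^*|}{\log n}+\frac{R^3}{\log^3n}\right\}
\le C\Delta_n(R,t).
\]
In particular, for sequences $R_n\ge4$ and $t_n>0$, we have
$\Delta_n(R_n,t_n)\to0$ if and only if $R_n=o(\log n)$ and
$R_n^2|t_n-2|=o(\log n)$.
\end{theorem}

When $R$ grows below the thresholds, the constants can be identified. Let
\[
\mathcal{E}_k=2^{1-k}\Bigl(1+\cos\frac{\arccos\gamma}{k}\Bigr)^{-k},
\qquad\text{so that}\quad \mathcal{E}_2\approx0.1403,\quad\mathcal{E}_3\approx0.0337.
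\]

\begin{theorem}\label{thm2.3}
Let $R=R_n\to\infty$ as $n\to\infty$.
\begin{itemize}
\item[(1).] If $0<t\ne2$ is fixed and $R=o(\sqrt{\log n})$, then
$\Delta_n(R,t)\sim\mathcal{E}_2|t-2|R^2/(4\log n)$.
\item[(2).] If $R=o(\log n)$, then
\[
\Delta_n(R,2)\sim\frac{\mathcal{E}_2R^2}{4\log^2n},\qquad
\inf_{t>0}\Delta_n(R,t)\sim\frac{\mathcal{E}_3R^3}{12\log^3n}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
By Theorem \ref{thm2.2}, no other constants give simultaneous convergence over a
longer range of moments than Hall's constants do in Corollary \ref{cor2.1}. A
power that varies with $n$ can reduce the error from $(R/\log n)^2$ to
$(R/\log n)^3$, but it cannot enlarge the range $R=o(\log n)$ of the square.
\end{remark}

\section{Proofs}\label{sec3}

Throughout, $n$ is large, $|\delta|\le1/2$ and $\ab{x}=1+|x|$. The letter $C$
stands for positive constants that may change from line to line. These constants,
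and those implied by $O$ and $\asymp$, depend at most on $T$ and on the order of
the expansion. They are absolute in Lemmas \ref{lemma3.1}, \ref{lemma3.5} and
\ref{lemma3.6} and in the proofs of Theorems \ref{thm2.2} and \ref{thm2.3}.

With the notation \eqref{eq2.1}, put
\[
Y=\frac{|M_n|^t-\beta^t}{t\beta^{t-2}},\qquad \zeta=-\log\bigl(n\Psi(M_n)\bigr).
\]
Then $m_{r,t}(n;c,d)=\sigma^r\E Y^r$, and $\zeta$ has the density
$f_n(x)=e^{-x}(1-e^{-x}/n)_+^{n-1}$. For $x>\log\Psi(\beta)$ define $z(x)$ by
$\Psi(z(x))=\Psi(\beta)e^{-x}$, so that $M_n=z(\zeta+\delta)$. Let
\[
Q(x)=\frac{|z(x)|^t-\beta^t}{t\beta^{t-2}}\quad\text{if }z(x)\ge-\beta,
\]
and let $Q(x)=0$ for all other real $x$. Finally, set
\begin{align*}
G_r&=\int_0^\infty Q(x)^re^{\delta-x}dx
    =n\int_\beta^\infty\Bigl(\frac{z^t-\beta^t}{t\beta^{t-2}}\Bigr)^r\phi(z)dz,\\
D_r&=\int_{-\infty}^\infty Q(x)^r
     \bigl(f_n(x-\delta)-e^{\delta-x}\mathbb{I}\{x>0\}\bigr)dx.
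\end{align*}
The density of $M_n$ at $-z<0$ is at most $2^{1-n}n\phi(z)$. Hence the event
$\{M_n<-\beta\}$ contributes at most $2^{1-n}G_r$ to $\E Y^r$, and
\begin{equation}\label{split}
\E Y^r=G_r+D_r+O(2^{-n}G_r),\qquad r\ge1.
\end{equation}

We also need the function $\MM(u)=\int_0^\infty e^{-s}(1+2us)^{-1/2}ds$. It is
smooth and decreasing on $[0,\infty)$, takes values in $(0,1]$, and satisfies
\[
\frac{z\Psi(z)}{\phi(z)}=\MM(z^{-2})\quad(z>0),\qquad
\MM(u)=1-u+3u^2-15u^3+O(u^4).
\]
As long as $z(x)>0$, the function $w(x)=(z(x)^2-\beta^2)/2$ obeys
\begin{equation}\label{ode}
w'=\MM\Bigl(\frac{\ep}{1+2\ep w}\Bigr),\qquad w(0)=0,\qquad
Q=\frac{(1+2\ep w)^{t/2}-1}{t\ep}=\int_0^w(1+2\ep s)^{t/2-1}ds.
\end{equation}
In that range $|w(x)|\le|x|$, so the range contains $[-1/(4\ep),\infty)$.
Moreover, for every $t>0$,
\begin{equation}\label{Qbound}
0\le Q(x)\le xe^{|t-2|\ep x}\quad(x\ge0),\qquad |Q(x)|\le\frac1{t\ep}\quad(x\le0).
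\end{equation}

\begin{lemma}\label{lemma3.1}
Let $\chi_\delta(x)=\Lambda'(x-\delta)-e^{\delta-x}\mathbb{I}\{x>0\}$. For all
real $x$,
\[
f_n(x)\le e^{-x}\exp(-e^{-x}/2),\qquad
|f_n(x)-\Lambda'(x)|\le\frac Cn e^{-2|x|},\qquad
|\chi_\delta(x)|\le Ce^{-2|x|}.
\]
Further, $m_r(\delta)=r!\,(e^\delta+O(2^{-r}))$ and $m_r(\delta)\asymp r!$ for
$r\ge0$, and $\max_{r\ge1}rm_{r-1}/m_r=1/\gamma$.
\end{lemma}

\noindent\textbf{Proof.}~~Put $u=e^{-x}$. Both $(1-u/n)_+^{n-1}$ and $e^{-u}$
are at most $e^{-u/2}$. For $u\le n/2$ their logarithms differ by
$O((u+u^2)/n)$, and for $u>n/2$ we have $1<2u/n$. Thus
$|f_n(x)-\Lambda'(x)|\le Cn^{-1}(u^2+u^3)e^{-u/2}$. This gives the first two
bounds. The third follows from $1-u\le e^{-u}\le1$ for $x>0$, and from the double
exponential decay of $\Lambda'$ for $x\le0$.

Integrating $x^r\chi_\delta(x)$ gives the formula for $m_r(\delta)$. All
cumulants of $\xi+\delta$ are positive, because $\gamma>1/2$. Hence
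$m_r(\delta)>0$, and $m_r(\delta)\asymp r!$ follows by compactness in $\delta$.

Finally, $\int_0^\infty x^r\Lambda'(x)dx/r!$ lies in $[1-2^{-r-1},1]$, while
$\log u\le u/e$ gives
\[
\int_{-\infty}^0|x|^r\Lambda'(x)dx=\int_1^\infty(\log u)^re^{-u}du\le e^{-r}r!.
\]
So $0.73<m_r/r!<1.14$ for $r\ge2$. As $m_1=\gamma$, we get
$rm_{r-1}/m_r<1.14/0.73<1/\gamma$ for $r\ge2$. For $r=1$ the ratio is
$1/\gamma$. \qed

\begin{lemma}\label{lemma3.2}
For $|x|\le1/(4\ep)$, with an absolute implied constant,
\begin{equation}\label{wexp}
w(x)=(1-\ep+3\ep^2-15\ep^3)x+(\ep^2-7\ep^3)x^2-\tfrac43\ep^3x^3+O(\ep^4\ab{x}^4).
\end{equation}
If $t\in T$, then $|Q(x)|\asymp|x|$ in the same range. Also, there are
polynomials $P_k(x,r)$, with $P_0=1$ and $|P_k(x,r)|\le C(r\ab{x})^k$, such that
for all real $x$ and all $r\ge1$,
\begin{equation}\label{Qexp}
Q(x)^r=x^r\sum_{k=0}^{K-1}\ep^kP_k(x,r)
+O\bigl(|x|^r(r\ep\ab{x})^Ke^{Cr\ep\ab{x}}\bigr).
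\end{equation}
\end{lemma}

\noindent\textbf{Proof.}~~By \eqref{ode}, $\ep w(x)=\Omega(\ep x,\ep)$, where
$\partial_y\Omega=\MM(\ep/(1+2\Omega))$ and $\Omega(0,\ep)=0$. Since
$|\Omega(y,\ep)|\le|y|$, this solution exists and is smooth on
$[-1/4,1/4]\times[0,1]$. As $\Omega(y,0)=y$, we can write
$\Omega=y+y\ep\Omega_1(y,\ep)$ with $\Omega_1$ smooth. Comparing Taylor
coefficients in the differential equation gives
\[
\Omega_1=-1+y+3\ep-\tfrac43y^2-7y\ep-15\ep^2+O\bigl((|y|+\ep)^3\bigr),
\]
which is \eqref{wexp}.

For $|x|\le1/(4\ep)$ we have $Q(x)=xS(\ep x,\ep)$, where
$S(y,\ep)=((1+2\Omega)^{t/2}-1)/(ty)$. This function is smooth and positive in
$(y,\ep,t)\in[-1/4,1/4]\times[0,1]\times T$, with $S(0,0)=1$. In particular
$|Q(x)|\asymp|x|$. Define $P_k(x,r)$ as the $k$-th Taylor coefficient at $s=0$ of
\[
s\mapsto\exp\{r\log S(sx,s)\}.
\]
On $[0,\ep]$ the $K$-th derivative of this map is
$O((r\ab{x})^Ke^{Cr\ep\ab{x}})$, so Taylor's theorem gives \eqref{Qexp}.

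For $|x|>1/(4\ep)$ we have $r\ep\ab{x}>1/4$, and \eqref{Qbound} gives
$|Q(x)|\le|x|e^{C\ep|x|}$. Every term of \eqref{Qexp} is then bounded by a
multiple of the remainder. \qed

\begin{lemma}\label{lemma3.3}
Let $\alpha=\min\{1,\frac12\min T\}$. Then $|D_r|\le C2^{-\alpha r}G_r$ for all
$r\ge1$ and $t\in T$.
\end{lemma}

\noindent\textbf{Proof.}~~By \eqref{ode}, $w$ is convex on $[0,\infty)$, so
$w(Lx)\ge Lw(x)$ for $L\ge1$ and $x\ge0$. The function $p(u)=(1+u)^{t/2}-1$
satisfies $up'(u)\ge\alpha p(u)$ for $u\ge0$. For $t\ge2$ this follows from
convexity, and for $t<2$ from $(1+u)^{t/2-1}\le1$. Consequently
\begin{equation}\label{scale}
Q(Lx)\ge L^\alpha Q(x),\qquad L\ge1,\ x\ge0.
\end{equation}
By Lemma \ref{lemma3.1}, the part of $D_r$ with $x>0$ is bounded in absolute
value by
\[
C\int_0^\infty Q(x)^re^{-2x}dx
\le C2^{-\alpha r}\int_0^\infty Q(2x)^re^{-2x}dx\le C2^{-\alpha r}G_r.
\]

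Next, $|Q(-x)|\le CQ(x)$ for all $x>0$. For $x\le1/(4\ep)$ this is contained in
Lemma \ref{lemma3.2}. For larger $x$ it follows from \eqref{Qbound} and
$Q(x)\ge Q(1/(4\ep))\asymp1/\ep$. By \eqref{scale} there is a constant $L$ with
$|Q(-x)|\le Q(Lx)/2$ for all $x>0$. Lemma \ref{lemma3.1} gives
$f_n(-x-\delta)\le Ce^{-Lx}$. So the part of $D_r$ with $x<0$ is bounded in
absolute value by
$C2^{-r}\int_0^\infty Q(Lx)^re^{-Lx}dx\le C2^{-r}G_r$. \qed

\medskip
In the next lemma the remainder is a power of $\theta/r$, and not merely of
$1/r$. This is what allows one formula to cover both bounded and large $r$.

\begin{lemma}\label{lemma3.4}
For $\theta\in[0,1]$ and $t\in T$ put $\kappa=2/t$ and
\[
\psi(v)=\int_1^v\bigl(1+\theta(u-1)\bigr)^{\kappa-1}du-\log v,\qquad
I(r,\theta)=\int_0^\infty e^{-r\psi(v)}\bigl(1+\theta(v-1)\bigr)^{1/t-1}dv.
\]
There are functions $H_k(\theta)$, smooth in $(\theta,t)\in[0,1]\times T$, such
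that, uniformly in $r\ge1$, $\theta$ and $t$,
\[
\log\frac{I(r,\theta)}{I(r,0)}=-\frac12\log\bigl(1+(\kappa-1)\theta\bigr)
+\sum_{k=1}^{K-1}H_k(\theta)\Bigl(\frac\theta r\Bigr)^k
+O\Bigl(\Bigl(\frac\theta r\Bigr)^K\Bigr).
\]
\end{lemma}

\noindent\textbf{Proof.}~~Let $\kappa_0=\min\{1,2/\max T\}$. The function
$v(1-\theta+\theta v)^{\kappa-1}=v\psi'(v)+1$ equals $1$ at $v=1$. The derivative
of its logarithm with respect to $\log v$ is
$1+(\kappa-1)\theta v/(1-\theta+\theta v)\ge\kappa_0$. Integrating twice, we get
\[
\psi(v)\ge\frac{v^{\kappa_0}-1}{\kappa_0}-\log v,
\]
and the right side is positive for $v\ne1$. Also $\psi(1)=\psi'(1)=0$ and
$\psi''(1)=1+(\kappa-1)\theta\ge\kappa_0$.

Split $I$ by a fixed smooth cutoff at $v=1$. Away from $v=1$ the integrand is at
most
\[
Ce^{-r/C}\,v\exp(-v^{\kappa_0}/\kappa_0)\max\{1,v^{1/t-1}\}.
\]
If $\theta\le1/2$, then $1+\theta(v-1)\ge1/2$, and taking $j\le K$ derivatives in
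$\theta$ multiplies this bound by at most $Cr^j(1+v)^C$. So this part of $I$ is
exponentially small in $r$, and so are its first $K$ derivatives for
$\theta\le1/2$.

Near $v=1$ substitute $s=(v-1)\sqrt{2\psi(v)/(v-1)^2}$. The remaining part
becomes $\int e^{-rs^2/2}f(s,\theta,t)ds$, with $f$ smooth and compactly
supported in $s$. Taylor's formula in $s$ now expands $\sqrt r\,I(r,\theta)$ in
powers of $1/r$, with leading term $\sqrt{2\pi/\psi''(1)}$. Taking logarithms, we
obtain
\[
\log\frac{I(r,\theta)}{I(r,0)}
=\sum_{k=0}^{K-1}\widetilde H_k(\theta)r^{-k}+\mathcal{R}_K(r,\theta),
\qquad \widetilde H_0=-\tfrac12\log\psi''(1).
\]
Here the $\widetilde H_k$ are smooth, $\mathcal{R}_K=O(r^{-K})$ on $[0,1]$, and
$\partial_\theta^j\mathcal{R}_K=O(r^{-K})$ on $[0,1/2]$ for $j\le K$. For bounded
$r$ these bounds hold by positivity of $I$ and compactness.

Now let $U+r$ have the gamma density $x^re^{-x}/r!$. Substituting $v=1+U/r$
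gives
\[
\frac{I(r,\theta)}{I(r,0)}=\E\left[\Bigl(1+\frac\theta rU\Bigr)^{1/t-1}
\exp\left\{-\int_0^U\Bigl(\bigl(1+\tfrac\theta ru\bigr)^{\kappa-1}-1\Bigr)du
\right\}\right].
\]
The moments of $U$ are polynomials in $r$. Hence the $j$-th derivative of this
ratio at $\theta=0$ is $r^{-j}$ times a polynomial in $r$. By the chain rule the
same holds for its logarithm. For $j<K$, therefore,
$r^{K-1}\partial_\theta^j\mathcal{R}_K(r,0)$ is a polynomial in $r$. It is also
$O(1/r)$, so it vanishes identically.

Taylor's formula in $\theta$ yields $\mathcal{R}_K=O(\theta^Kr^{-K})$ on
$[0,1/2]$, and on $[1/2,1]$ this bound is already known. Finally, for $k\ge1$,
$\widetilde H_k=r^k(\mathcal{R}_k-\mathcal{R}_{k+1})$ vanishes to order $k$ at
$\theta=0$. Thus $H_k=\widetilde H_k/\theta^k$ is smooth. \qed

\medskip
The last two lemmas serve Theorems \ref{thm2.2} and \ref{thm2.3}. For these we
allow any $t>0$, and we choose $\beta$ by $n\Psi(\beta)=1$, so that $\delta=0$.
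Put $Z=Y/\MM(\ep)$ and
\begin{equation}\label{AB}
A=\tfrac12(t-2)\ep+\ep^2-5\ep^3,\quad B=-\tfrac23\ep^3,\quad
h=|A|^{1/2}+\ep,\quad \omega(x)=|A|x^2+|B|x^3.
\end{equation}
For $x>0$ these definitions give
\begin{equation}\label{omega}
\tfrac1{12}\min\{(xh)^2,(xh)^3\}\le\omega(x)\le(xh)^2+(xh)^3.
\end{equation}

\begin{lemma}\label{lemma3.5}
There is an absolute constant $\tau_0\in(0,1)$ such that, for large $n$, all
$t>0$ and all $r\ge1$ with $rh\le\tau_0$,
\[
\E Z^r=m_r+r(Am_{r+1}+Bm_{r+2})+O\bigl(r!\,rh\,\omega(r)\bigr).
\]
\end{lemma}

\noindent\textbf{Proof.}~~Write $\nu=(t-2)\ep=2A-2\ep^2+10\ep^3$, so that
$|\nu|\le12h^2$.

We first show that
\begin{equation}\label{crude}
(\E Z^{2r})^{1/2}\le C^rr!.
\end{equation}
Let $q=2r$. Then $q\le2\beta^2$, and $q|\nu|\le1/2$ if $\tau_0$ is small. By
\eqref{Qbound}, the event $\{|M_n|>\beta\}$ contributes at most
$2G_q\le2^{q+2}q!$ to $\E Y^q$. On its complement
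$|Y|\le\beta^2\log(\beta/|M_n|)$. For $\beta/2\le M_n\le\beta$ this is at most
$4|w(\zeta)|\le4|\zeta|$, and Lemma \ref{lemma3.1} gives
\begin{equation}\label{zetamom}
\E\ab{\zeta}^k\le Ck!,\qquad k\ge0.
\end{equation}
On $[-\beta,\beta/2]$ the density of $M_n$ is at most
$n\exp\{-(n-1)\Psi(\beta/2)\}\le e^{-\sqrt n}$, because
$\Psi(\beta/2)=n^{-1/4+o(1)}$. This interval contributes at most
$2e^{-\sqrt n}\beta^{2q+1}q!\le q!$. Since $(2r)!\le4^r(r!)^2$, we obtain
\eqref{crude}.

Next let $|x|\le1/(4h)$, and abbreviate $W=h\ab{x}\,\omega(\ab{x})$. Taylor's
formula applied to \eqref{ode} gives
\[
Q=w+\frac\nu2w^2+\frac{\nu(\nu-2\ep)}6w^3+O\bigl(|\nu|(|\nu|+\ep)^2\ab{x}^4\bigr).
\]
We have $\nu(\nu-2\ep)=4\ep^3+O(|A|h+\ep^4)$ and
$|\nu|(|\nu|+\ep)^2=O(|A|h^2+\ep^4)$. So the remainder is $O(W)$, and
\eqref{wexp} yields
\begin{align*}
w&=\MM(\ep)x+(\ep^2-7\ep^3)x^2-\tfrac43\ep^3x^3+O(W),\\
\tfrac12\nu w^2&=(A-\ep^2+7\ep^3)x^2+O(W),\\
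\tfrac16\nu(\nu-2\ep)w^3&=\tfrac23\ep^3x^3+O(W).
\end{align*}
Therefore $Q(x)/\MM(\ep)=x+Ax^2+Bx^3+O(W)$. This differs from $x$ by
$O(\omega(\ab{x}))=O(h\ab{x})$, and $(1+Ch)^r$ is bounded. On the event
$\{|\zeta|\le1/(4h)\}$ we thus have
\[
Z^r=\Pi(\zeta)+O\bigl(rh\ab{\zeta}^r\omega(\ab{\zeta})
+r^2\ab{\zeta}^{r-2}\omega(\ab{\zeta})^2\bigr),\qquad
\Pi(x)=x^r+r(Ax^{r+1}+Bx^{r+2}).
\]
By \eqref{zetamom} and \eqref{omega}, the expectation of this error is
$O(r!\,(rh\,\omega(r)+\omega(r)^2))=O(r!\,rh\,\omega(r))$.

The complementary event has probability at most $Ce^{-1/(4h)}$. By
\eqref{crude}, \eqref{zetamom} and the Cauchy--Schwarz inequality, it contributes
at most $C^rr!\,e^{-1/(8h)}$ to $\E(|Z|^r+|\Pi(\zeta)|)$. For small $\tau_0$ this
is at most $r!\,e^{-1/(16h)}=O(r!\,h^4)$. Finally, Lemma \ref{lemma3.1} gives
$\E\Pi(\zeta)-\E\Pi(\xi)=O(r!/n)=O(r!\,h^4)$. Since $h^3\le12\,\omega(r)$, the
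lemma follows. \qed

\begin{lemma}\label{lemma3.6}
Let $e_j(r)=rm_{r+j-1}/m_r$. For a real polynomial $p(u)=\sum_{j=0}^3p_ju^j$
define
\[
\|p\|_R=\max_{1\le r\le R}\Bigl|\sum_{j=0}^3p_jR^{-j}e_j(r)\Bigr|.
\]
Then $\|p\|_R\asymp\sum_j|p_j|$, uniformly in $R\ge4$. For $k=2,3$, the minimum
of $\|p\|_R$ over monic polynomials of degree $k$ tends to $\mathcal{E}_k$ as
$R\to\infty$.
\end{lemma}

\noindent\textbf{Proof.}~~If $R\ge4$ and $\|p\|_R=0$, then $p(\xi/R)$ is
orthogonal to $1,\xi,\xi^2,\xi^3$. It is then orthogonal to itself, so $p=0$.
Thus each $\|\cdot\|_R$ is a norm.

By Lemma \ref{lemma3.1}, $e_j(r)\asymp r^j$, and $e_j(r)\sim r^j$ as
$r\to\infty$. Let $R\to\infty$ with the $p_j$ bounded. The sum in the definition
is $p_0e_0(r)+o(1)$ uniformly for $r\le\sqrt R$, and $p(r/R)+o(1)$ uniformly for
$\sqrt R<r\le R$. As $\max_re_0(r)=1/\gamma$, it follows that
\[
\|p\|_R\to\|p\|_*=\max\Bigl\{\frac{|p(0)|}\gamma,\ \max_{0\le u\le1}|p(u)|\Bigr\},
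\]
uniformly on bounded sets. This proves the uniform equivalence, and it reduces
the last assertion to the norm $\|\cdot\|_*$.

We now use Chebyshev's alternation argument. Let $T_k$ be the Chebyshev
polynomial, let $\alpha_k=\cos(k^{-1}\arccos\gamma)$, and put
\[
p^*(u)=\mathcal{E}_kT_k\bigl((1+\alpha_k)u-\alpha_k\bigr).
\]
Then $p^*$ is monic, $p^*(0)=(-1)^k\gamma\mathcal{E}_k$, and
$\|p^*\|_*=\mathcal{E}_k$. The numbers $\cos(j\pi/k)$, $0\le j<k$, lie in
$(-\alpha_k,1]$. So there are points $1=u_0>\dots>u_{k-1}>0$ with
$p^*(u_j)=(-1)^j\mathcal{E}_k$. If a monic $p$ of degree $k$ had
$\|p\|_*<\mathcal{E}_k$, then $p^*-p$ would alternate strictly in sign at
$u_0,\dots,u_{k-1},0$. That is impossible for a polynomial of degree less than
$k$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2.1}.}~~We start with $G_r$. Put
$V(y)=((1+ty)^{2/t}-1)/2$ and substitute $z=\beta(1+ty)^{1/t}$. Since
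$n\beta\phi(\beta)=e^\delta/(\ep\MM(\ep))$,
\[
G_r=\frac{e^\delta\ep^{-r-1}}{\MM(\ep)}
\int_0^\infty y^re^{-V(y)/\ep}(1+ty)^{1/t-1}dy.
\]
Let $\rho=r\ep$, $\eta=\eta(\rho)$ and $\theta=t\eta/(1+t\eta)$, and set
$y=\eta v$. Then $1+ty=(1+t\eta)(1+\theta(v-1))$ and $\eta V'(\eta)=\rho$, so
that
\[
\bigl(V(\eta v)-V(\eta)\bigr)/\ep-r\log v=r\psi(v).
\]
Using $r!=r^{r+1}e^{-r}I(r,0)$ and $J(\rho)=\rho\log(\eta/\rho)+\rho-V(\eta)$, we
reach the identity
\[
\frac{G_r}{e^\delta r!}
=\frac{e^{J(\rho)/\ep}(1+t\eta)^{-1/t}}{\MM(\ep)}\cdot\frac{I(r,\theta)}{I(r,0)}.
\]
Here $1+(\kappa-1)\theta=(1+2\eta)/(1+t\eta)$ and
$\theta/r=t\ep(1+t\eta)^{-2/t}\le t\ep$. Let $\ell_k$ be the $k$-th Taylor
coefficient of $\log\MM$ at $0$, and define
\begin{equation}\label{Fk}
F_k(\rho)=t^k(1+t\eta)^{-2k/t}H_k(\theta)-\ell_k,\qquad k\ge1.
\end{equation}
These functions are smooth and bounded. Lemma \ref{lemma3.4} gives, for all
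$r\ge1$,
\begin{equation}\label{logG}
\log\frac{G_r}{e^\delta r!}
=\frac{J(\rho)}\ep+\sum_{k=0}^{K-1}\ep^kF_k(\rho)+O(\ep^K).
\end{equation}

We turn to $D_r$. Put
\[
\mu_k=\frac1{r!}\int_0^\infty x^rP_k(x,r)e^{-x}dx,\qquad
\mu_k^*=\frac1{e^\delta r!}\int_{-\infty}^\infty x^rP_k(x,r)\chi_\delta(x)dx.
\]
By Lemmas \ref{lemma3.1} and \ref{lemma3.2}, we have $\mu_0=1$,
$\mu_k=O(r^{2k})$, $\mu_k^*=O((2/3)^r)$, and
$1+\mu_0^*=m_r(\delta)/(e^\delta r!)\asymp1$. Define $g_k$ by the identity of
formal power series
\begin{equation}\label{gk}
\log\left(1+\frac{\sum_{k\ge0}\mu_k^*s^k}{\sum_{k\ge0}\mu_ks^k}\right)
=\log\frac{m_r(\delta)}{e^\delta r!}+\sum_{k\ge1}g_k(r,\delta)s^k.
\end{equation}
The $k$-th coefficient of the quotient is $O(r^{2k}(2/3)^r)$, so
$g_k=O((3/4)^r)$. We claim that, for all $r\ge1$,
\begin{equation}\label{logD}
\log\Bigl(1+\frac{D_r}{G_r}\Bigr)
=\log\frac{m_r(\delta)}{e^\delta r!}+\sum_{k=1}^{K-1}\ep^kg_k(r,\delta)+O(\ep^K).
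\end{equation}

Suppose first that $r\le\ep^{-1/4}$. Then $r^2\ep\le\ep^{1/2}$, the number
$Cr\ep$ in \eqref{Qexp} is at most $1/4$, and $(1-Cr\ep)^{-r}$ is bounded.
Integrating \eqref{Qexp}, and using Lemma \ref{lemma3.1} with $1/n=O(\ep^K)$, we
find
\[
\frac{G_r}{e^\delta r!}=\sum_{k=0}^{K-1}\mu_k\ep^k+O\bigl((r^2\ep)^K\bigr),\qquad
\frac{D_r}{e^\delta r!}=\sum_{k=0}^{K-1}\mu_k^*\ep^k+O\bigl((2/3)^r\ep^K\bigr).
\]
Hence $D_r/G_r$ equals the first $K$ terms of the quotient in \eqref{gk} at
$s=\ep$, up to $O(r^{2K}(2/3)^r\ep^K)=O(\ep^K)$. The coefficients of that
quotient are bounded in $r$, and $1+\mu_0^*\asymp1$. Expanding the logarithm
gives \eqref{logD}.

If $r>\ep^{-1/4}$, then by Lemmas \ref{lemma3.1} and \ref{lemma3.3} both
logarithms in \eqref{logD} are $O(e^{-r/C})=O(\ep^K)$, and so is each $g_k$. The
claim follows.

In particular $1+D_r/G_r\asymp1$, so the last term of \eqref{split} causes a
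relative error $O(2^{-n})$. Adding \eqref{logG} and \eqref{logD} proves
\eqref{eq2.2}. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor2.1}.}~~Recall that
$n\phi(b_n)=b_n$. For $t\ne2$ we have $\beta=b_n$, $\sigma=1$ and
$e^\delta=\MM(b_n^{-2})$. For $t=2$ we have
\[
\beta^2=b_n^2-2b_n^{-2},\qquad \sigma=(1-b_n^{-2})^{-1},\qquad
e^\delta=\MM(\ep)\,(b_n/\beta)\exp(b_n^{-2}).
\]
In both cases $\delta=O(b_n^{-2})$. Since
$\partial_\delta m_r(\delta)=rm_{r-1}(\delta)=O(m_r)$, we get
$m_r(\delta)=m_r(1+O(b_n^{-2}))$ uniformly in $r$. Both formulas now follow from
\eqref{eq2.2} with $K=1$; for $t=2$ note that $\eta=\rho$, $J=0$ and
$\ep b_n^2=1+O(b_n^{-4})$. The limit in (2) is immediate.

For (1), differentiation gives $J'(\rho)=(1-2/t)\log(1+t\eta)$. Hence
$J(\rho)=\frac12(t-2)\rho^2+O(\rho^3)$ as $\rho\to0$. For all $\rho>0$, $J$ has
the sign of $t-2$, and
\[
|J(\rho)|\ge C^{-1}\rho\min\{\rho,1\},\qquad |F_0(\rho)|\le C\rho.
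\]
The Taylor expansion gives the limit for finite $\lambda$. If $\lambda=\infty$,
then $b_n^2|J(r/b_n^2)|$ tends to infinity and dominates $|F_0(r/b_n^2)|$.

In both parts the limit is $1$ only for $\lambda=0$. The two equivalences follow
by passing to subsequences. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor2.2}.}~~For fixed $r$, \eqref{split},
\eqref{Qexp} and Lemma \ref{lemma3.1} give
\[
m_{r,t}(n)=\sigma^r\sum_{k=0}^{K-1}\ep^k
\E\bigl[(\xi+\delta)^rP_k(\xi+\delta,r)\bigr]+O(\ep^K).
\]
By the preceding proof, $\ep$, $\sigma$ and $\delta$ are smooth functions of
$b_n^{-2}$ up to $0$. So a complete expansion exists. It is found by expanding
$(\sigma Q(x+\delta))^r$ in powers of $b_n^{-2}$, and integrating the polynomial
coefficients against $d\Lambda(x)$.

Now $\sigma Q(x+\delta)=(z^t-d_n)/c_n$, where $n\Psi(z)=e^{-x}$. Apply
\eqref{wexp} with $\beta=b_n$ at the point $x+\log\MM(b_n^{-2})$. Since
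$\log\MM(u)=-u+\frac52u^2-\frac{37}3u^3+O(u^4)$, the quantity
$\tilde w=(z^2-b_n^2)/2$ satisfies
\[
\tilde w=x-\frac{1+x}{b_n^2}+\frac{\frac72+3x+x^2}{b_n^4}
-\frac{\frac{107}6+17x+7x^2+\frac43x^3}{b_n^6}+O(b_n^{-8}).
\]
For $t\ne2$ this gives
\[
\frac{z^t-d_n}{c_n}=\tilde w+\frac{t-2}{2b_n^2}\tilde w^2
+\frac{(t-2)(t-4)}{6b_n^4}\tilde w^3+O(b_n^{-6})
=x+\frac{q_1(x)}{b_n^2}+\frac{q_2(x)}{b_n^4}+O(b_n^{-6}),
\]
and for $t=2$ it gives
\[
\frac{z^2-d_n}{c_n}=\frac{\tilde w+b_n^{-2}}{1-b_n^{-2}}
=x+\frac{\frac72+3x+x^2}{b_n^4}
-\frac{\frac{43}3+14x+6x^2+\frac43x^3}{b_n^6}+O(b_n^{-8}).
\]
It remains to raise these series to the power $r$ and integrate. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2.2}.}~~We use the notation
\eqref{AB}, and write $\omega=\omega(R)$. The equation $n\Psi(\beta)=1$ reads
$(b_n/\beta)e^{(b_n^2-\beta^2)/2}=1/\MM(\ep)$. Hence $b_n^2-\beta^2=O(1)$, and
$A=\frac12\ep(t-t_n^*)+O(\ep^3)$. It follows that
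$\omega\asymp R^2|t-t_n^*|\ep+R^3\ep^3$, and we must show that
\begin{equation}\label{goal}
\Delta_n(R,t)\asymp\min\{1,\omega\}.
\end{equation}

\emph{Case 1: $Rh\le\tau_1$}, where $\tau_1\le\tau_0$ is a small absolute
constant. Then $\omega\le2(Rh)^2$ is small. The linear normalizations of
$|M_n|^t$ are exactly the variables $e^s(Z+a)$ with $s,a\in\mathbb{R}$. By Lemma
\ref{lemma3.5}, the choice $s=a=0$ has maximal relative error at most
$C_1\omega$, with $C_1$ absolute. So we need only consider pairs $(s,a)$ with
error at most $C_1\omega$.

For such a pair, both $Z$ and $e^s(Z+a)$ have the mean and variance of $\xi$ up
to $O(\omega)$. Hence $s=O(\omega)$ and $a=O(\omega)$. We have
$\E Z^k=m_k(1+O(\omega))$ for $k\le R$, so the terms of order at least two in $a$
contribute $O(r!\,a^2)$ to the binomial expansion of $\E(Z+a)^r$. Lemma
\ref{lemma3.5} therefore gives
\[
\E(Z+a)^r/m_r=1+ae_0(r)+Ae_2(r)+Be_3(r)+O(Rh\,\omega),\qquad r\le R.
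\]
This is $1+O(\omega)$. Taking $r=R$ shows that $e^{Rs}=1+O(\omega)$, that is,
$Rs=O(\omega)$. As $e_1(r)=r$, we obtain
\[
\frac{\E\bigl(e^s(Z+a)\bigr)^r}{m_r}-1
=ae_0(r)+se_1(r)+Ae_2(r)+Be_3(r)+O(Rh\,\omega),\qquad r\le R.
\]
The same calculation applies to every pair with $|a|+R|s|=O(\omega)$. By Lemma
\ref{lemma3.6}, this includes the pair that minimizes the maximum modulus of the
main term. Therefore
\begin{equation}\label{linear}
\Delta_n(R,t)=\min_{p_0,p_1}\bigl\|p_0+p_1u+AR^2u^2+BR^3u^3\bigr\|_R+O(Rh\,\omega).
\end{equation}
The minimum is $\asymp\omega$ by Lemma \ref{lemma3.6}. So \eqref{goal} holds once
$\tau_1$ is small enough.

In the remaining cases $Rh>\tau_1$, so $\min\{1,\omega\}\asymp1$ by
\eqref{omega}. Letting $c\to\infty$ shows that $\Delta_n(R,t)\le1$. It remains to
bound $\Delta_n(R,t)$ below by a positive constant.

\emph{Case 2: $4h\le\tau_1<Rh$.} Let $R'=\lfloor\tau_1/h\rfloor$. Then
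$4\le R'\le R$ and $\tau_1/2\le R'h\le\tau_1$. Case 1 and \eqref{omega} give
$\Delta_n(R,t)\ge\Delta_n(R',t)\ge C^{-1}$.

\emph{Case 3: $4h>\tau_1$.} Since $A>-2\ep$, we have $A>\tau_1^2/64$ for large
$n$. Fix a small constant $A_0\in(0,\tau_1^2/64)$, and let $t'\in(0,t)$ be the
power index for which $A=A_0$. By Lemma \ref{lemma3.5}, for large $n$ the first
three moments of the corresponding $Z$ equal those of $\xi+A_0\xi^2$ up to
$O(A_0^{3/2})$. Write $\sk(X)=\E(X-\E X)^3/(\Var X)^{3/2}$ and
$\xi_0=\xi-\gamma$. Expanding in $A_0$ gives
\[
\sk(|M_n|^{t'})=\sk(\xi)+\frac{3A_0}{(\Var\xi_0)^{3/2}}
\left(\Var(\xi_0^2)-\frac{\Cov(\xi_0,\xi_0^2)^2}{\Var\xi_0}\right)+O(A_0^{3/2}).
\]
The bracket is positive, because $\xi_0^2$ is not an affine function of $\xi_0$.
With $A_0$ small and fixed, we get $\sk(|M_n|^{t'})\ge\sk(\xi)+C^{-1}$.

We now use Theorem 2.2.1 of van Zwet (1964). It states that
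$\sk(\varphi(X))\ge\sk(X)$ whenever $X$ is nondegenerate, $\varphi$ is convex and
strictly increasing on an interval containing its support, and the third moments
are finite. With $\varphi(x)=x^{t/t'}$ on $[0,\infty)$, it gives
$\sk(|M_n|^t)\ge\sk(\xi)+C^{-1}$. Skewness is unchanged by linear normalization,
and it is a continuous function of the first three moments near $(m_1,m_2,m_3)$.
Hence $\Delta_n(R,t)\ge C^{-1}$, and \eqref{goal} is proved.

The last assertion of the theorem follows because $2-t_n^*\sim1/\log n$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2.3}.}~~For fixed $t\ne2$ we have
$A\sim(t-2)\ep/2$, and for $t=2$ we have $A\sim\ep^2$. Under the respective
assumptions on $R$, both $Rh\to0$ and $|B|R^3=o(|A|R^2)$. So \eqref{linear} and
Lemma \ref{lemma3.6} give $\Delta_n(R,t)\sim\mathcal{E}_2|A|R^2$. Since
$\ep\sim1/(2\log n)$, this proves (1) and the first formula in (2).

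For the infimum over $t$, compare with the power index for which $A=0$. By
\eqref{goal} and $R\ep\to0$, we may restrict attention to $|A|\le LR\ep^3$, where
$L$ is any sufficiently large constant. For large $n$ every such value of $A$
comes from some $t>0$. In this range
\[
Rh\le\sqrt L\,(R\ep)^{3/2}+R\ep\to0,\qquad \omega=O(R^3\ep^3).
\]
Thus the error in \eqref{linear} is $o(R^3\ep^3)$, and the quadratic coefficient
is also free, within the stated bound. By Lemma \ref{lemma3.6}, the monic cubic
of least norm has bounded coefficients, so that bound is no restriction when $L$
is large. Hence
\[
\inf_{t>0}\Delta_n(R,t)\sim\mathcal{E}_3|B|R^3\sim\frac{\mathcal{E}_3R^3}{12\log^3n},
\]
as claimed. \qed

\end{document}
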